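# Is Representation Learning Universal? A Converse to the $a+b/n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ tasks share a representation, the number of examples required of each behaves like $a+b/n$, where $a$ measures the task-specific output functions and $b$ the space of representations. This paper asks whether the converse holds. If a family of hypothesis spaces makes $n$ tasks easy to learn together, can a shared representation always account for it? The question is answered for Boolean families, whose sample complexity per task is governed by Baxter's dimension $d=d_H(n)$.

On an input space of $N$ points the answer is yes. Every family is contained in a representation learner whose output functions have VC dimension at most $2d$, and whose representations are specified by a number of bits polynomial in $n$, $d$ and $\log N$. The factor two is a sharp threshold. For any fixed larger factor, order $nd\log^2N$ bits suffice and are sometimes necessary. For factors from one up to two, exponentially many bits in $d$ can be necessary, and the exponent is calculated exactly.

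On an infinite input space the answer is no. A family is constructed that attains the largest possible multi-task saving. Every representation learner with finite capacity and a small output space does little better than chance on some environment that this family fits perfectly.

## 1 Introduction

Learning related tasks together can take far fewer examples of each than learning them one at a time. The usual explanation goes back to the thesis of Baxter (1994). Each hypothesis is split into a *representation* $f\in\mathcal F$, common to all the tasks, and an *output function* $g\in\mathcal G$, chosen separately for each:
$$X\xrightarrow{\ \mathcal F\ }V\xrightarrow{\ \mathcal G\ }\{0,1\}.$$
The cost of finding $f$ is then divided among the tasks. If $a$ and $b$ are the logarithms of the capacities of $\mathcal G$ and $\mathcal F$, about $a+b/n$ examples of each of $n$ tasks suffice.

Section 3.6 of the thesis treats an arbitrary *family* $H$ of hypothesis spaces, of which $\{\mathcal G\circ f\colon f\in\mathcal F\}$ is one example. It calls the behaviour of representation learning "prototypical", in the sense that both settings allow anything from no saving to an $n$-fold saving. A stronger statement suggests itself: perhaps every saving, in every family, is due to a representation. Maurer et al. (2016) remark that families are the more general notion, but it does not seem to have been asked whether the extra generality buys anything.

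To see what is at issue, suppose that each possible script determines a space $\mathcal H\in H$ of recognisers, one for each of its characters. Suppose it is known only that $n$ characters of the same script can be learnt from about $d$ examples each. There are two trivial ways to introduce a representation. One may let $f$ be the identity and $\mathcal G$ the union of all the spaces, but then $a$ can be as large as $nd$. Or one may use a separate representation for each script, but then $b=\log|H|$, which can be exponential in the number of pixels. What is wanted is $a\approx d$ and $b\approx nd$ together.

The table shows how nearly this can be achieved on $N$ inputs, so that $\log N$ is the number of bits in an input. Here $d\ge1$, the factor $\gamma$ is fixed, and $R(\gamma)=\gamma(1-h_2(1/\gamma))$, where $h_2$ is the binary entropy.

| VC dimension allowed to $\mathcal G$ | Bits needed to specify $f$, in the worst case |
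|---|---|
| $\gamma d$, with $1\le\gamma<2$ | $2^{R(\gamma)d+O(\sqrt d)}$, for $n=2$ and inputs of $O(d)$ bits |
| $2d$ | $O(nd^2\log^2N)$ |
| $\gamma d$, with $\gamma>2$ | $O(nd\log^2N)$, and this order cannot be improved |

The dependence on $N$ cannot be removed, even by allowing real-valued hypotheses and large approximation error.

Earlier bounds run from structure to sample size, as in Baxter (2000), Ben-David and Schuller (2003) and Bairaktari et al. (2023). The nearest result in the other direction is due to Aliakbarpour et al. (2024), who convert a multi-task learner into an improper learner for new tasks. Their guarantee concerns average error in the sampled environment. It does not supply a small space of representations fixed in advance.

The closest methods are those of Alon et al. (2021), who study how many total functions are needed to extend a class of partial functions. Two of their ideas are used here: counting shattered sets to measure progress, and obtaining partial functions from a biclique partition of a graph. The graphs are those of Pabbaraju (2026), which sharpen a construction of Balodis et al. (2021). Products of such partial classes were used by Hanneke et al. (2024) to rule out list sample compression.

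### 1.1 Overview of the paper

Section 2 defines the cost of accounting for a family by a representation. Section 3 proves the converse (Theorem 3.2), and Section 4 shows that the factor two is sharp (Theorem 4.3). Section 5 gives the matching lower bound above the threshold (Theorem 5.2) and the counterexample on infinite input spaces (Theorem 5.3). Supporting lemmas on partial functions and on capacity are proved in the appendices.

## 2 Families and Representations

This section fixes notation and reduces the search for a representation to a covering problem.

### 2.1 Preliminary definitions

Logarithms are to base two unless written $\ln$. Write $[n]=\{1,\dots,n\}$ and $\binom m{\le d}=\sum_{j\le d}\binom mj$. *Sauer's lemma* states that a class of VC dimension at most $d$ has at most $\binom m{\le d}$ restrictions to a set of $m$ points.

A *task* is a probability measure $P$ on $X\times\{0,1\}$, and an *environment* is a probability measure $Q$ on tasks. Only finitely supported measures will be needed. A hypothesis $h\colon X\to[0,1]$ has loss $l_h(x,y)=|y-h(x)|$. For a hypothesis space $\mathcal H$, put
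$$l^*_{\mathcal H}(P)=\inf_{h\in\mathcal H}\int l_h\,dP,\qquad E^*(\mathcal H,Q)=\int l^*_{\mathcal H}(P)\,dQ(P).$$
Let $l_{\mathcal H}=\{l_h\colon h\in\mathcal H\}$, and for a family $H$ let $l^*_H=\{l^*_{\mathcal H}\colon\mathcal H\in H\}$.

The *capacity* $\mathcal C(\varepsilon,\cdot)$ of a function class is the supremum, over probability measures, of the size of its smallest $\varepsilon$-cover in $L^1$. The capacity $\mathcal C^*_{l_{\mathcal G}}(\varepsilon,\mathcal F)$ of a representation space is defined in the same way from the pseudo-metrics $\int\sup_{g\in\mathcal G}|l_{g\circ f}-l_{g\circ f'}|\,dP$.

Unless otherwise stated, a family is a nonempty set of nonempty spaces of Boolean hypotheses. The set of restrictions of $\mathcal H$ to $S\subseteq X$ is written $\mathcal H|_S$.

**Definition 2.1** (Baxter 2000). A family $H$ *shatters* a sequence $(S_1,\dots,S_n)$ of finite subsets of $X$ if, for all labellings $y_i\in\{0,1\}^{S_i}$, some $\mathcal H\in H$ has $y_i\in\mathcal H|_{S_i}$ for every $i$. The sets need not be distinct. Let $d_H(n)$ be the largest $m$ such that $H$ shatters a sequence of $n$ sets of size $m$.

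Baxter (2000) shows that, at fixed accuracy and confidence, the number of examples per task needed to learn $n$ tasks with $H$ is of order $d_H(n)$. Note that $d_H(1)$ is the VC dimension of $\bigcup_{\mathcal H\in H}\mathcal H$. Dividing a shattered set into $n$ parts gives
$$d_H(n)\ge\lfloor d_H(1)/n\rfloor. \tag{2.1}$$

### 2.2 The cost of a representation

**Definition 2.2.** A structure $X\xrightarrow{\mathcal F}V\xrightarrow{\mathcal G}\{0,1\}$ *accounts for* $H$ if every $\mathcal H\in H$ is contained in $\mathcal G\circ f$ for some $f\in\mathcal F$. The *cost* $b_H(a)$ is the least value of $\log|\mathcal F|$ over such structures in which $\mathcal G$ has VC dimension at most $a$.

In every environment, the best true loss attainable with such a structure is at most that attainable with $H$. Counting representations loses little compared with measuring their capacity: by Lemma B.1, the two notions of cost are polynomially related, up to a factor $\log N$.

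In this notation the $a+b/n$ law reads as follows.

**Lemma 2.1.** *For all $a$ and $n$, $\;d_H(n)\le 3a+2b_H(a)/n$.*

**Proof.** If $n$ sets of size $m$ are shattered, Sauer's lemma gives $2^{nm}\le|\mathcal F|\binom m{\le a}^n$. With $x=\sqrt2-1$,
$$\tbinom m{\le a}\le x^{-a}(1+x)^m\le2^{3a/2+m/2}.$$
Taking logarithms gives the result. $\Box$

**Lemma 2.2.** *Let $X$ be finite. Then $2^{b_H(a)}$ is the least number of classes of VC dimension at most $a$ such that every $\mathcal H\in H$ is contained in one of them.*

**Proof.** Each $\mathcal G\circ f$ has VC dimension at most that of $\mathcal G$, which gives one inequality.

For the other, let $\mathcal D_1,\dots,\mathcal D_B$ be such classes, all nonempty. Put $V=X\times[B]$ and $f_i(x)=(x,i)$. Fix $h_i\in\mathcal D_i$ and let $g_0(x,i)=h_i(x)$. Let $\mathcal G$ consist of the functions obtained from $g_0$ by replacing its restriction to one sheet $X\times\{i\}$ by a member of $\mathcal D_i$.

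Then $\mathcal G\circ f_i=\mathcal D_i$. No $g\in\mathcal G$ differs from $g_0$ on two sheets. A shattered set therefore lies in one sheet and has at most $a$ points. $\Box$

The same gluing can be applied to all finite classes of VC dimension at most $a$ at once. Hence $\mathcal G$ may be taken to depend only on $a$, with everything particular to $H$ carried by $\mathcal F$.

## 3 Extracting a Representation

This section constructs a representation from nothing more than a bound on $d_H(n)$. Each space $\mathcal H$ is placed in a class of small VC dimension that is determined by a short list of mistakes. This general plan is familiar from the halving algorithm (Littlestone 1988) and the container method (Kleitman and Winston 1982).

Fix $|X|=N$ and integers $a\ge d\ge d_H(n)$. Put
$$m=a+1,\qquad p=2^{-m}\tbinom m{\le d}<1,\qquad \lambda=1+p^{-1/2}.$$
If $m>N$ then $b_H(a)=0$, so assume $m\le N$.

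### 3.1 The weight of a family

**Definition 3.1.** For $K\subseteq H$, let $\Sigma(K)$ be the set of finite sequences of $(d+1)$-element subsets of $X$ that are shattered by $K$. It contains the empty sequence exactly when $K\neq\emptyset$. Writing $|T|$ for the length of a sequence, the *weight* of $K$ is
$$W(K)=\sum_{T\in\Sigma(K)}\lambda^{|T|}.$$

Every nonempty $K$ has weight at least one. Since $d_H(n)\le d$, every sequence in $\Sigma(H)$ has length less than $n$. As $2\le\lambda\le2p^{-1/2}$,
$$W(H)\le(\lambda N^{d+1})^n\le p^{-n/2}(2N)^{n(d+1)}. \tag{3.1}$$

For $S\subseteq X$ and $y\in\{0,1\}^S$, let $K_{S,y}=\{\mathcal H\in K\colon y\in\mathcal H|_S\}$. These subfamilies overlap, because one space can realise many labellings of $S$. Nevertheless, one of them must have small weight.

**Lemma 3.1.** *For every $K\subseteq H$ and every $S\subseteq X$ of size $m$, there is a labelling $y$ of $S$ with $W(K_{S,y})\le\sqrt p\,W(K)$.*

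**Proof.** For $T\in\Sigma(K)$ let $\Phi_T=\{y\colon T\in\Sigma(K_{S,y})\}$. Since $\Sigma(K_{S,y})\subseteq\Sigma(K)$,
$$\sum_yW(K_{S,y})=\sum_{T\in\Sigma(K)}\lambda^{|T|}\,|\Phi_T|.$$

Call $T$ *rich* if $|\Phi_T|>\binom m{\le d}=p2^m$. In that case Sauer's lemma provides a set $T_0\subseteq S$ of size $d+1$ that is shattered by $\Phi_T$.

The longer sequence $(T_0,T)$ is then shattered by $K$. To see this, take any labellings of $T_0$ and of the sets in $T$, and extend the labelling of $T_0$ to some $y\in\Phi_T$. Some $\mathcal H\in K_{S,y}$ realises the labellings of the sets in $T$, and this $\mathcal H$ also realises $y$.

The map $T\mapsto(T_0,T)$ is injective and increases length by one. The rich sequences therefore contribute at most $W(K)/\lambda$ to $W(K)$. Hence
$$2^{-m}\sum_yW(K_{S,y})\le pW(K)+(1-p)\frac{W(K)}\lambda=\sqrt p\,W(K),$$
and some $y$ is no worse than the average. $\Box$

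### 3.2 Main bound

**Theorem 3.2.** *Let $H$ be a family on $N$ points with $d_H(n)\le d$. For $a\ge d$ and $p=2^{-(a+1)}\binom{a+1}{\le d}$,*
$$b_H(a)\le n(a+1)\log(2N)\left[1+\frac{2(d+1)\log(2N)}{\log(1/p)}\right]. \tag{3.2}$$
*In particular, for $0<\eta\le1$,*
$$b_H(2d)\le6n(d+1)^2\log^2(2N), \tag{3.3}$$
$$b_H(\lfloor(2+\eta)d\rfloor)\le\frac{28}{\eta^2}\,n(d+1)\log^2(2N). \tag{3.4}$$

**Proof.** For each $K$ and $S$, fix a labelling $y(K,S)$ as in Lemma 3.1. Define
$$\mathcal D(K)=\{h\in\{0,1\}^X\colon h|_S\ne y(K,S)\text{ for every }S\text{ of size }m\}.$$
This class omits a labelling of every $m$-element set, so its VC dimension is at most $a$.

Given $\mathcal H\in H$, start from $K_0=H$. If $\mathcal H\subseteq\mathcal D(K_j)$, stop. Otherwise there is a set $S=S_{j+1}$ of size $m$ for which $y=y(K_j,S)$ belongs to $\mathcal H|_S$. Put $K_{j+1}=(K_j)_{S,y}$ and continue.

Every $K_j$ contains $\mathcal H$, so $1\le W(K_j)\le p^{j/2}W(H)$. By (3.1), the process stops after at most
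$$J=n+\frac{2n(d+1)\log(2N)}{\log(1/p)}$$
steps. The final class contains $\mathcal H$ and is determined by the list $S_1,S_2,\dots$. There are at most $(N^m+1)^J\le(2N)^{mJ}$ such lists, and Lemma 2.2 gives (3.2).

If $a=2d$ then $p=1/2$, which gives (3.3).

If $a=\lfloor(2+\eta)d\rfloor$, then $m\le3(d+1)$ and $d/m\le1/2-\eta/6$. Hoeffding's inequality gives $p\le e^{-m\eta^2/18}$. Thus $2m/\log(1/p)\le25/\eta^2$, and (3.4) follows. $\Box$

The converse to Lemma 2.1 is now immediate.

**Corollary 3.3.** *Let $a,b\ge1$ be integers, and let $H$ be a family on $N$ points with $d_H(n)\le a+b/n$ for all $n$. Then $H$ is accounted for by a structure in which $\mathcal G$ has VC dimension at most $6a$ and $\log|\mathcal F|\le84(a+b)\log^2(2N)$.*

**Proof.** Apply (3.4) with $n=\lceil b/a\rceil$, $d=2a$ and $\eta=1$. $\Box$

## 4 The Factor of Two

The number two enters Theorem 3.2 through the binomial tail $p$, just as it enters the capacity of the perceptron (Cover 1965). Below the threshold $p$ is close to one, and (3.2) becomes exponential in $d$. This section shows that the exponential is necessary.

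Fix $1\le\gamma<2$, let $d$ be large, and put $a=\lfloor\gamma d\rfloor$ and $m=a+1\le2d$. By Stirling's formula,
$$q:=1-p=2^{-m}\sum_{j>d}\binom mj=2^{-R(\gamma)d+O(\log d)}. \tag{4.1}$$
The rate $R(\gamma)=\gamma(1-h_2(1/\gamma))$ is positive, equals one at $\gamma=1$, and tends to zero as $\gamma\to2$. Implied constants in this section may depend on $\gamma$.

### 4.1 The construction

For $w\in\{0,1\}^m$, let the *ball* $B(w)$ consist of the words that agree with $w$ in at least $d+1$ places. It contains a fraction $q$ of all words. If $\bar w$ is the complement of $w$, then $B(w)$ and $B(\bar w)$ are disjoint. Put
$$\ell=\lceil\sqrt m\,\rceil,\qquad t=\lfloor2^{-\ell}/(4q)\rfloor.$$

**Lemma 4.1.** *There are words $w_1,\dots,w_t$ such that every word lies in fewer than $\ell$ of the $2t$ balls $B(w_j),B(\bar w_j)$, and the zero word lies in none of them.*

**Proof.** A uniformly random $w$ has $0\notin B(w)\cup B(\bar w)$ with probability $1-2q\ge1/2$. Draw the $w_j$ independently, conditioned on this event. A given word then lies in $B(w_j)\cup B(\bar w_j)$ with probability at most $4q$. The probability that some word lies in $\ell$ of these unions is at most
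$$2^m(4qt)^\ell/\ell!\le2^{m-\ell^2}/\ell!<1.\qquad\Box$$

Let $X=[t]\times[m]$, regarded as $t$ *blocks* of $m$ points. A matrix $\tau\in\{0,1\}^{t\times t}$ *bans* certain words on each block. For every pair $(i,j)$, including $i=j$:

- if $\tau_{ij}=0$, the words of $B(w_j)$ are banned on block $i$;
- if $\tau_{ij}=1$, the words of $B(\bar w_i)$ are banned on block $j$.

Let $\mathcal H_\tau$ consist of the functions that vanish outside one block and whose restriction to that block is not banned there. The zero word is never banned, so the restrictions of $\mathcal H_\tau$ to a block are exactly the words not banned on it. Let $H$ be the family of all the $\mathcal H_\tau$.

**Lemma 4.2.** $d_H(2)\le d$.

**Proof.** Let $S$ and $S'$ have $d+1$ points each. If either meets two blocks, no hypothesis equals one throughout it.

Otherwise, let $S$ lie in block $i$ and $S'$ in block $j$. Label $S$ according to $w_j$ and $S'$ according to $\bar w_i$. The space $\mathcal H_\tau$ cannot realise the first labelling if $\tau_{ij}=0$, or the second if $\tau_{ij}=1$. $\Box$

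### 4.2 The exponent

**Theorem 4.3.** *Fix $1\le\gamma<2$. For all large $d$ there is a family $H$ on at most $2d\,4^d$ points with $d_H(2)\le d$ and*
$$b_H(\lfloor\gamma d\rfloor)\ge2^{R(\gamma)d-O(\sqrt d)}.$$
*Conversely, every family on $2^{O(d)}$ points with $d_H(2)\le d$ has $b_H(\lfloor\gamma d\rfloor)\le2^{R(\gamma)d+O(\log d)}$.*

**Proof.** The upper bound follows from (3.2) and (4.1), since $\log(1/p)\ge q$.

For the lower bound take the family above, which has $tm\le m2^m$ points. A class $\mathcal D$ of VC dimension at most $a=m-1$ omits some word $y_i$ on each block $i$. Choose $\tau$ uniformly at random, and let $E_i$ be the event that $y_i$ is banned on block $i$. If $\mathcal H_\tau\subseteq\mathcal D$, every $E_i$ occurs.

The event $E_i$ depends only on a set $I_i$ of fewer than $\ell$ entries of $\tau$. These are the entries $(i,j)$ with $y_i\in B(w_j)$ and the entries $(j,i)$ with $y_i\in B(\bar w_j)$. No entry is of both kinds, because $B(w_i)$ and $B(\bar w_i)$ are disjoint. The event fails when all entries of the first kind are $1$ and all those of the second kind are $0$. Hence $\Pr(E_i)\le1-2^{-\ell}$.

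The entry $(i,j)$ can belong only to $I_i$ and $I_j$, so each $I_i$ meets at most $\ell-1$ of the others. A greedy choice gives at least $t/\ell$ pairwise disjoint sets $I_i$, and the corresponding events are independent. Therefore
$$\Pr(\mathcal H_\tau\subseteq\mathcal D)\le\exp(-2^{-\ell}t/\ell).$$
Lemma 2.2 now gives $b_H(a)\ge2^{-\ell}t/\ell=q^{-1}2^{-O(\sqrt d)}$, and (4.1) completes the proof. $\Box$

For this family the lower bound is $N^{1-o(1)}$ bits, comparable to a table with an entry for every input. By Lemma B.1, the logarithm of the capacity of $\mathcal F$ must also be exponential in $d$. The threshold is therefore at two under either measure of size.

## 5 Dependence on the Input Space

One construction is used here to show that (3.4) has the right order and that no converse holds on infinite input spaces.

### 5.1 The construction

Lemma A.1 provides an absolute constant $c>0$ and, for infinitely many $u$, a set $\Pi$ of partial functions from $[u]$ to $\{0,1\}$. They have nonempty domains and satisfy:

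- **(P1)** For any $e,e'\in[u]$, not all four elements of $\{0,1\}^2$ occur as $(\pi(e),\pi(e'))$ with $\pi\in\Pi$.
- **(P2)** Each total function extends at most a fraction $\theta=2^{-c\log^2u}$ of $\Pi$.

Let $k,r,s$ be positive integers. Regard a member $(\pi^1,\dots,\pi^r)$ of $\Pi^r$ as the partial function $(\rho,e)\mapsto\pi^\rho(e)$ on $U=[r]\times[u]$. A total function on $U$ extends at most a fraction $\theta^r$ of these.

Let $X=[s]\times U^k\times[k]$. The first coordinate of a point is its *component*, and the first two coordinates specify its *block*, which has $k$ points.

For each $s\times k$ array $\boldsymbol\pi=(\pi_{ij})$ with entries in $\Pi^r$, define a space $\mathcal H_{\boldsymbol\pi}$ as follows. It has one hypothesis for each $s\times k$ array $\mathbf e=(e_{ij})$ over $U$ such that every $\pi_{ij}(e_{ij})$ is defined. That hypothesis is given by
$$h\bigl(i,(e_{i1},\dots,e_{ik}),j\bigr)=\pi_{ij}(e_{ij})\qquad(i\in[s],\ j\in[k]), \tag{5.1}$$
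and is zero elsewhere. It thus has one *active* block in each component. Let $H_u(k,r,s)$ be the family of all these spaces.

**Lemma 5.1.** *For $H=H_u(k,r,s)$ and all $n$, $\;d_H(n)\le s+skr/n$.*

**Proof.** Suppose $(S_1,\dots,S_n)$ is shattered, with each $S_\nu$ of size $m$. The all-ones labelling shows that $S_\nu$ meets at most one block in each component. In each block that it meets, choose one point of $S_\nu$ as an *anchor*. This leaves at least $n(m-s)$ pairs $(\nu,x)$ in which $x\in S_\nu$ is not an anchor of $S_\nu$.

Say that $x=(i,(e_1,\dots,e_k),j)$ has *type* $(i,j,\rho)$, where $e_j=(\rho,e)$. If $h\in\mathcal H_{\boldsymbol\pi}$ equals one at the anchor in the block of $x$, that block is active. Then $\pi^\rho_{ij}(e)$ is defined and equals $h(x)$.

If $n(m-s)>skr$, two of the pairs have the same type. Label all anchors one, and label these two pairs in each of the four possible ways. Since the sequence is shattered, all four are realised, which contradicts (P1). $\Box$

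### 5.2 Finite input spaces

**Theorem 5.2.** *There is an absolute constant $c'>0$ such that, for all integers $C,d\ge1$ and $n>4C$, there are infinitely many $N$ and families $H$ on $N$ points with $d_H(n)\le d$ and*
$$b_H(Cd)\ge\frac{c'}{C^2}\,nd\log^2N.$$

**Proof.** Take $H=H_u(k,r,s)$ with $k=4C$, $r=\lfloor(n-1)/k\rfloor$ and $s=\lceil d/2\rceil$. Then $n/2\le kr<n$, so Lemma 5.1 gives $d_H(n)\le2s-1\le d$.

Put $t=sk$, so that $Cd\le t/2$. Let $\mathcal D$ have VC dimension at most $Cd$, and let
$$A=\{\boldsymbol\pi\colon\mathcal H_{\boldsymbol\pi}\subseteq\mathcal D\}\subseteq(\Pi^r)^t.$$
For $\mathbf e\in U^t$, let $A(\mathbf e)$ be the set of fully defined words $(\pi_{ij}(e_{ij}))$ with $\boldsymbol\pi\in A$. Each such word is the restriction of a member of $\mathcal D$ to the $t$ points in (5.1). Hence $A(\mathbf e)$ has VC dimension at most $Cd$.

By Lemma A.2, $A$ contains at most a fraction $(2ru)^t\theta^{rt/2}$ of all arrays. For large $u$, Lemma 2.2 gives
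$$b_H(Cd)\ge\frac{c\,rt}2\log^2u-t\log(2ru)\ge\frac{c\,rt}4\log^2u.$$
Finally, $rt\ge nd/4$, and $N=sk(ru)^k\le u^{2k}$ for large $u$. The theorem follows with $c'=c/1024$. $\Box$

### 5.3 Infinite input spaces

The competitor is now allowed to be any family $H'$ of spaces of $[0,1]$-valued hypotheses, and it need only approximate $H$. It is assumed that $l^*_{H'}$ has finite capacity at every scale. This is the condition under which the bound of Baxter (1994, Section 3.6.3) on the number of tasks is finite at every accuracy.

**Theorem 5.3.** *For each $k\ge1$ there is a Boolean family $H$ on a countable input space with*
$$d_H(1)=k,\qquad d_H(n)\le1+k/n\quad\text{for all }n,$$
*and with the following property. Let $H'$ be a family of $[0,1]$-valued hypothesis spaces such that $\mathcal C(\delta,l^*_{H'})<\infty$ for all $\delta>0$. Let $\varepsilon>0$, and suppose $\ln\mathcal C(\varepsilon,l_{\mathcal H'})\le a$ for every $\mathcal H'\in H'$. Then there is an environment $Q$ such that $E^*(\mathcal H,Q)=0$ for some $\mathcal H\in H$, while*
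$$E^*(\mathcal H',Q)\ge\frac12-2\varepsilon-\sqrt{\frac a{2k}}\qquad\text{for every }\mathcal H'\in H'. \tag{5.2}$$

**Proof.** Place the families $H_u(k,1,1)$ on disjoint input sets, extend their hypotheses by zero, and let $H$ be their union.

If a sequence of nonempty sets is shattered, the all-ones labelling shows that they all lie in the input set of a single $u$. Labellings with all anchors equal to one are realised only by spaces belonging to that $u$. The proof of Lemma 5.1 therefore gives $d_H(n)\le1+k/n$.

Each hypothesis is supported on one block, so $d_H(1)\le k$. By (P2), members of $\Pi$ take both values at some $e$. The block $(e,\dots,e)$ is then shattered, so $d_H(1)=k$.

Now fix $u$. For $\mathbf e\in[u]^k$ and $y\in\{0,1\}^k$, let $P_{\mathbf e,y}$ be the task that is uniform on block $\mathbf e$, with labels $y$. Let $\Phi$ be the convex hull of the restrictions of $l^*_{H'}$ to these $(2u)^k$ tasks. Put $\beta=\frac12-\varepsilon-\sqrt{a/(2k)}$.

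If $x_1,\dots,x_k$ are the points of the block and $\sigma_j=2y_j-1$, then
$$l^*_{\mathcal H'}(P_{\mathbf e,y})=\frac12-\sup_{h\in\mathcal H'}\frac1k\sum_{j}\sigma_j\Bigl(h(x_j)-\frac12\Bigr).$$
Apply Lemma B.2(i) to $l_{\mathcal H'}$ at the points $(x_j,0)$. It shows that the average of this quantity over $y$ is at least $\beta$. The same holds for convex combinations, so
$$\max_y\phi(P_{\mathbf e,y})\ge\beta\qquad\text{for all }\phi\in\Phi\text{ and all }\mathbf e. \tag{5.3}$$
By Lemma B.2(ii), $\Phi$ can be divided into $B_u=2^{O(\log^{3/2}u)}$ parts of diameter at most $\varepsilon$ in the supremum norm. The implied constant does not depend on $u$.

For $\boldsymbol\pi\in\Pi^k$, let $\mathcal P_{\boldsymbol\pi}$ be the set of tasks $P_{\mathbf e,y}$ with $y_j=\pi_j(e_j)$ for all $j$. This set is nonempty, and $\mathcal H_{\boldsymbol\pi}$ has zero loss on each of its tasks.

Suppose that for every $\boldsymbol\pi$ some $\phi_{\boldsymbol\pi}\in\Phi$ is less than $\beta-\varepsilon$ throughout $\mathcal P_{\boldsymbol\pi}$. Fix one part of $\Phi$ and a member $\psi$ of it. Let $A$ be the set of $\boldsymbol\pi$ for which $\phi_{\boldsymbol\pi}$ lies in this part. Then $\psi(P_{\mathbf e,y})<\beta$ whenever $y\in A(\mathbf e)$. By (5.3), no $A(\mathbf e)$ is the whole of $\{0,1\}^k$, so each has VC dimension at most $k-1$.

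By Lemma A.2, $A$ contains at most a fraction $(2u)^k\theta$ of $\Pi^k$. Summing over the parts gives
$$1\le B_u\,(2u)^k\,2^{-c\log^2u},$$
which is false for large $u$.

Hence, for some $u$ and $\boldsymbol\pi$, the restriction of $\Phi$ to $\mathcal P_{\boldsymbol\pi}$ is disjoint from the open orthant in which every coordinate is less than $\beta-\varepsilon$. Separate these two convex sets by a hyperplane. Its normal has nonnegative entries, because the orthant is unbounded below in each coordinate. Normalising gives a probability measure $Q$ on $\mathcal P_{\boldsymbol\pi}$ with $\int\phi\,dQ\ge\beta-\varepsilon$ for all $\phi\in\Phi$. This proves (5.2), and $E^*(\mathcal H_{\boldsymbol\pi},Q)=0$. $\Box$

For $H'=\{\mathcal G\circ f\colon f\in\mathcal F\}$, Baxter (1994, Sections 3.5.4 and 3.5.5) shows that
$$\mathcal C(\delta,l^*_{H'})\le\mathcal C^*_{l_{\mathcal G}}(\delta,\mathcal F),\qquad \mathcal C(\varepsilon,l_{\mathcal G\circ f})\le\mathcal C(\varepsilon,l_{\mathcal G}).$$
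Theorem 5.3 therefore applies to every representation space of finite capacity, with $a=\ln\mathcal C(\varepsilon,l_{\mathcal G})$.

By (2.1), the dimension $d_H(n)$ of this family is within one of the least possible for every $n$. In particular, $k$ tasks can be learnt together from a number of examples each that does not depend on $k$. Yet a representation learner of finite capacity that always beats chance by a fixed margin needs $a=\Omega(k)$, which is the complexity of learning one task alone.

## 6 Discussion and Future Directions

For Boolean tasks on inputs of bounded length, representation learning captures every multi-task saving. The term paid by each task grows by a constant factor, and the term shared among the tasks grows by the square of the input length. That second overhead cannot be reduced, and on unbounded inputs the two kinds of learning separate.

These are statements about sample size. The structure obtained in Theorem 3.2 need not be computable by small networks, and it would be interesting to know when it can be.

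The lower bounds of Theorems 4.3 and 5.2 concern exact containment. Whether the threshold stays at two when a fixed approximation error is allowed is left open. So are the exact cost at $a=2d$ and the dependence of the cost on $a/d$ when this ratio is large.

## Appendix A. Partial Functions

The following result is used. By Pabbaraju (2026, Theorem 3), there is a constant $c_1>0$ such that, for infinitely many $u$, some graph whose edges can be partitioned into $u$ complete bipartite graphs has chromatic number at least $2^{c_1\log^2u}$. The passage from such a graph to partial functions is that of Alon et al. (2021).

**Lemma A.1.** *With $c=c_1/2$, for infinitely many $u$ there is a nonempty set $\Pi$ of partial functions on $[u]$, with nonempty domains, satisfying (P1) and (P2).*

**Proof.** Take such a graph, with chromatic number $\chi$, and delete its isolated vertices. Number the sides of each bipartite graph $0$ and $1$. For a vertex $v$, let $\pi_v(e)$ be the side of the $e$th bipartite graph that contains $v$, if there is one. Let $\Pi_0$ be the set of these partial functions.

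If $e\neq e'$ and two vertices gave the pairs $(0,0)$ and $(1,1)$, the edge between them would lie in two of the bipartite graphs. If $e=e'$, the pair $(0,1)$ cannot occur. Thus every subset of $\Pi_0$ satisfies (P1).

The vertices whose partial functions have a given total extension form an independent set. At least $\chi$ total functions are therefore needed to extend all of $\Pi_0$.

Suppose no nonempty subset of $\Pi_0$ satisfies (P2). Then total functions can be chosen greedily, each extending more than a fraction $\theta$ of the members that remain. As $|\Pi_0|\le3^u$, at most $1+\theta^{-1}u\ln3$ are used. For large $u$ this is less than $\chi$, a contradiction. $\Box$

The next lemma is a weighted version of the induction that proves Sauer's lemma. The empty class is given VC dimension $-1$.

**Lemma A.2.** *Let $\Gamma$ be a nonempty set of partial Boolean functions on a finite set $U$, with nonempty domains. Suppose each total function extends at most a fraction $\vartheta\le1$ of $\Gamma$. For $A\subseteq\Gamma^t$ and $\mathbf e\in U^t$, let $A(\mathbf e)\subseteq\{0,1\}^t$ be the set of fully defined words $(\pi_1(e_1),\dots,\pi_t(e_t))$ with $(\pi_1,\dots,\pi_t)\in A$. If every $A(\mathbf e)$ has VC dimension at most the integer $a$, then*
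$$|A|/|\Gamma|^t\le(2|U|)^t\,\vartheta^{\,t-a}.$$

**Proof.** Use induction on $t$. If $a=-1$ then $A$ is empty, because the domains are nonempty. If $t=0$ and $a\ge0$, the bound is at least one.

Otherwise, the *fibre* of a prefix $\boldsymbol\pi\in\Gamma^{t-1}$ is the set $\{\pi\colon(\boldsymbol\pi,\pi)\in A\}$. For $e\in U$, define two sets of prefixes:

- $A_e$, those whose fibre has a member defined at $e$;
- $A'_e$, those whose fibre has members taking both values at $e$.

For $\mathbf e\in U^{t-1}$, the class $A_e(\mathbf e)$ is a projection of $A(\mathbf e,e)$, so its VC dimension is at most $a$. Also $A'_e(\mathbf e)\times\{0,1\}\subseteq A(\mathbf e,e)$, so $A'_e(\mathbf e)$ has VC dimension at most $a-1$.

Every prefix with a nonempty fibre lies in some $A_e$. If it lies in no $A'_e$, the members of its fibre have a common total extension, and the fibre has at most $\vartheta|\Gamma|$ elements. Hence
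$$\frac{|A|}{|\Gamma|^t}\le\sum_{e\in U}\frac{|A'_e|+\vartheta|A_e|}{|\Gamma|^{t-1}}\le|U|\,(2|U|)^{t-1}\bigl(\vartheta^{t-a}+\vartheta\cdot\vartheta^{t-1-a}\bigr),$$
which is the required bound. $\Box$

## Appendix B. Capacity

Clearly $\mathcal C^*_{l_{\mathcal G}}(\varepsilon,\mathcal F)\le|\mathcal F|$. The first lemma goes in the other direction.

**Lemma B.1.** *Let $|X|=N$, and let $(\mathcal F,\mathcal G)$ account for $H$, with $\mathcal G$ Boolean and of VC dimension at most $a$. If $\kappa=\log\mathcal C^*_{l_{\mathcal G}}(1/9,\mathcal F)$, then $b_H(a)\le6\kappa(\log N+2\kappa)$.*

**Proof.** Identify points of $V$ that no $g\in\mathcal G$ distinguishes, and then identify equal representations. The distance between $f$ and $f'$ becomes $P\{f(x)\ne f'(x)\}$. Taking $P$ to be a point mass shows that $\mathcal F$ takes at most $2^\kappa$ values at each $x$.

Let $r$ be the Natarajan dimension of $\mathcal F$. This is the largest number of points, each with two distinct designated values, on which $\mathcal F$ realises all $2^r$ choices. A Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of the choices. So at least $e^{r/8}$ members of $\mathcal F$ are at mutual distance more than $1/4$ under the uniform measure on these points. As $1/4>2/9$, this forces $e^{r/8}\le2^\kappa$, and hence $r\le6\kappa$.

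Natarajan's lemma (Shalev-Shwartz and Ben-David 2014, Lemma 29.4) states that a class of dimension $r$ on $N$ points with $B$ labels has at most $(NB^2)^r$ members. Relabelling the values at each point and applying it with $B=2^\kappa$ gives the result. $\Box$

A real-valued class *$\tau$-shatters* $z_1,\dots,z_v$ if there are levels $\alpha_i$ such that, for all signs $\sigma_i$, some member $\psi$ has $\sigma_i(\psi(z_i)-\alpha_i)\ge\tau$ for every $i$.

Theorem 4.4 of Rudelson and Vershynin (2006), with its free exponent set to $1/2$, gives an absolute constant $c_2>0$ with the following property. If a subset of $[0,1]^M$, $M\ge2$, does not $c_2\varepsilon$-shatter more than $v$ coordinates, it can be divided into $2^{O(\log^{3/2}M)}$ parts of diameter at most $\varepsilon$ in the supremum norm. The implied constant depends only on $v$ and $\varepsilon$.

**Lemma B.2.** *Let $\Psi$ be a class of $[0,1]$-valued functions and let $\varepsilon>0$.*

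*(i) For any points $z_1,\dots,z_v$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{\psi\in\Psi}\frac1v\sum_i\sigma_i\Bigl(\psi(z_i)-\frac12\Bigr)\le\varepsilon+\sqrt{\frac{\ln\mathcal C(\varepsilon,\Psi)}{2v}}.$$

*(ii) If $\Psi$ has finite capacity at every scale, the restriction of its convex hull to any $M\ge2$ points can be divided into $2^{O(\log^{3/2}M)}$ parts of diameter at most $\varepsilon$ in the supremum norm. The implied constant depends only on $\Psi$ and $\varepsilon$.*

**Proof.** (i) Replace $\Psi$ by a smallest $\varepsilon$-cover for the uniform measure on the $z_i$. This changes the supremum by at most $\varepsilon$. Each remaining average is sub-Gaussian with variance parameter $1/(4v)$, and the expected maximum of $B$ such variables is at most $\sqrt{\ln B/(2v)}$.

(ii) The expectation in (i) is unchanged by passing to the convex hull, or by replacing $1/2$ with other levels. If the convex hull $\tau$-shatters $v$ points, the expectation is therefore at least $\tau$. Applying (i) at scale $\tau/2$ gives
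$$v\le2\tau^{-2}\ln\mathcal C(\tau/2,\Psi).$$
Take $\tau=c_2\varepsilon$ and apply the theorem of Rudelson and Vershynin. $\Box$

## Bibliography

1. M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024. arXiv:2312.13978.
2. N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.
3. K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. In *COLT*, 2023. arXiv:2209.03112.
4. K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*, 2021.
5. J. Baxter. *Learning Internal Representations*. PhD thesis, The Flinders University of South Australia, 1994. arXiv:1911.03731.
6. J. Baxter. A model of inductive bias learning. *J. Artif. Intell. Res.*, 12:149–198, 2000.
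7. S. Ben-David and R. Schuller. Exploiting task relatedness for multiple task learning. In *COLT*, 2003.
8. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14:326–334, 1965.
9. S. Hanneke, S. Moran and T. Waknine. List sample compression and uniform convergence. In *COLT*, 2024. arXiv:2403.10889.
10. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.
11. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.*, 2:285–318, 1988.
12. A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1505.06279.
13. C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
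14. M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164:603–648, 2006.
15. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
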